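# Local Minima and Transition Points in Dimension Two: Realization by Polynomials of Degree $O(\sqrt m)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local minima and first order transition points of a generic coercive function form a connected graph. Floudas and Jongen obtained every connected graph from a smooth function of three variables. We study polynomials in dimension two, where the graph comes with an embedding. Every connected plane graph with $m\geqslant1$ edges is realized, together with its embedding, by a coercive polynomial of degree less than $4\sqrt{3m}+3$ (Theorem A). For each graph this is within a factor 5 of the least possible degree (Theorem B). On a fixed closed surface in Euclidean space with a fixed smooth metric, every cellularly embedded graph is realized up to homeomorphism in degree $O(\sqrt m)$. This order is optimal if the surface is algebraic and nonsingular (Theorem C).

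**Key words:** Degree bounds, Gradient flows, Local minima, Plane graphs, Transition points of first order

## 1. Introduction and main results

We determine, up to a constant factor, the degree that a polynomial in two variables needs in order to have a prescribed network of local minima and transition points.

Let $f$ be a smooth function on $\mathbb R^n$ and $\mathcal R$ a Riemannian metric of class $C^1$. The Euclidean metric is denoted by $I$. A *trajectory* is a nonconstant orbit of the descent field $-\operatorname{grad}_{\mathcal R}f$. A nondegenerate critical point of index 1 is a *transition point of first order*, or *saddle*. The two trajectories that emanate from it are its *separatrices*. We work in the setting of Floudas and Jongen [5].

ASSUMPTION A1: The function $f$ is coercive.

ASSUMPTION A2: Its critical set is finite.

ASSUMPTION A3: Its Hessian is nonsingular at each critical point.

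ASSUMPTION A4: Each separatrix ends at a local minimum.

The graph $\Gamma(f,\mathcal R)$ has the local minima as nodes. Each saddle, together with its separatrices, forms an edge. Loops and multiple edges are allowed. By [5], this graph is connected, and for $n\geqslant3$ every finite connected graph comes from a smooth function.

For $n=2$ the graph is embedded in the plane. We say that $f$ *realizes* a plane graph $\Gamma$ if A1–A4 hold and an orientation preserving homeomorphism of $\mathbb R^2$ carries $\Gamma(f,\mathcal R)$ to $\Gamma$. Thus the outer face and the cyclic order at every node are prescribed as well.

THEOREM A. *Let $\Gamma$ be a connected plane graph with $m\geqslant1$ edges.*

(i) *For every metric $\mathcal R$, the graph $\Gamma$ is realized by a polynomial of degree less than $4\sqrt{3m}+3$.*

(ii) *Let $d\geqslant1$ be an integer and $e$ an even integer with $d(e-3)\geqslant3m$. For $\mathcal R=I$, the graph $\Gamma$ is realized by a polynomial $f(x,y)$ with*
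$$\deg_xf\leqslant4d,\qquad \deg_yf\leqslant e,\qquad \deg f\leqslant4d+e-4 .$$
*It can be taken arbitrarily close to one polynomial that depends only on $m,d,e$.*

For $d=1$ the polynomial is a quartic in $x$. The following elementary bounds show how little room is left.

THEOREM B. *If a polynomial $f$ realizes a plane graph with $m$ edges, for any metric, then*
$$\deg f\geqslant1+\sqrt{2m+1},\qquad \deg_xf\cdot\deg_yf>m .$$
*If the graph contains a cycle, then $\deg_xf\geqslant4$.*

Hence for $D\geqslant3$ every connected plane graph with at most $(D-3)^2/48$ edges occurs in degree at most $D$, and none with more than $D(D-2)/2$ edges does.

On a closed surface A1 is void and $\Gamma(f,\mathcal R)$ is *cellular*, that is, its faces are open discs.

THEOREM C. *Let $M\subset\mathbb R^n$ be a compact connected smooth surface without boundary, with a smooth metric $\mathcal R$. There is a constant $c=c(M,\mathcal R)$ with the following property. For every cellular graph $\Gamma\subset M$ with $m\geqslant1$ edges there is a polynomial $f$ of degree at most $c\sqrt m$ such that $f|_M$ satisfies A2–A4 and a homeomorphism of $M$ carries $\Gamma(f|_M,\mathcal R)$ to $\Gamma$.*

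*If $M$ is a nonsingular real algebraic surface, then every polynomial with these properties has degree at least $c'\sqrt m$, where $c'=c'(M)>0$.*

This covers polynomials on the sphere and trigonometric polynomials in two angles. The embedded graph determines the gradient flow up to topological equivalence (cf. [10]), so the whole phase portrait is prescribed. We make no claim about the size of the coefficients, and we do not determine the best constants.

REMARK. Approximating a smooth model gives a polynomial, but the resulting degree bounds depend on analytic data of the model [7]. For the related Poincaré–Reeb graphs, a combinatorial bound is asked for in [1]. The closest explicit result known to us concerns trees. By the description of Newtonian graphs in [11], every plane tree with $m$ edges comes from $|p(x+iy)|^2$ for a complex polynomial $p$, which gives degree $2m+2$. Rational Newton flows are treated in [6].

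It is also known that $\exp(cD^2)$ types of plane curves [9] and of planar vector fields [4] occur in degree $D$. Such counts do not imply that *all* types of size $cD^2$ occur. For curves this is false, since $k$ nested ovals require degree $2k$. By Theorem A, nested cycles of separatrices carry no such cost.

The proof places $m$ degenerate critical points on the curve $y=x^d$, which is made invariant under the flow. These points are fake saddles in the sense of [2]. As in Kronecker's substitution, degree $O(d)$ leaves about $d^2$ free coefficients along the curve. Each degenerate point is then unfolded into a saddle and an extremum, and a mapping degree argument aims all separatrices at once. For Theorem C we add a tree–cotree decomposition (cf. [3]) and a gluing step in the spirit of Viro [12]. For standard facts on embedded graphs we refer to [8].

## 2. A polynomial with a chain of degenerate critical points

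Fix $m,d,e$ as in Theorem A(ii) and put $N=de$. Then $e\geqslant4$, $N$ is even and $N\geqslant3m+3d$. Set
$$z=y-x^d,\qquad C=\{z=0\},\qquad \Pi(x)=(x-1)(x-2)\cdots(x-m).$$
For $1\leqslant j\leqslant m$, the *site* $q_j$ is the point of $C$ with abscissa $m+1-j$. Near a site we use orthonormal affine coordinates $(u,v)$ centred at it. The $u$-axis is tangent to $C$ in the direction of increasing $x$, the $v$-axis points along $\nabla z$, and $r^2=u^2+v^2$.

The *weight* of $x^ay^b$ is $a+db$. The operator $E=x\partial_x+d\,y\partial_y$ multiplies each monomial by its weight. Fix a norm on the space
$$\mathcal P=\operatorname{span}\{x^ay^b:\ a<4d,\ a+db<N\}.$$
The polynomial $z^4$ is weighted homogeneous and monic of degree $4d$ in $x$. Let $\operatorname{rem}P$ be the remainder of $P$ on division by $z^4$ with respect to $x$. It has the same 3-jets as $P$ along $C$, and its weight is at most that of $P$. In particular, it lies in $\mathcal P$ if $P$ has weight less than $N$.

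LEMMA 2.1. *There is a linear map that assigns to any collection of 2-jets at the sites an element of $\mathcal P$ with these jets.*

*Proof.* Hermite interpolation in the coordinates $(x,z)$ gives a polynomial $a_0(x)+a_1(x)z+a_2(x)z^2$ with these jets and $\deg a_i<(3-i)m$. Its weight is less than $N$. Take its remainder. $\square$

LEMMA 2.2. *There are a polynomial $F$ of weight at most $N$ with $\deg_xF\leqslant4d$, and a closed disc $\Delta$, such that:*

(i) *Along $C$, the gradient $\nabla F$ is tangent to $C$. The derivative of $F(x,x^d)$ is positive for $x>0$, except at the sites.*

(ii) *The critical points of $F$ are the origin, which is a nondegenerate minimum, and the sites. Near $q_j$,*
$$F=F(q_j)+c_j(u^3+uv^2)+O(r^4),\qquad c_j>0 .$$

(iii) *For every $P$ in the unit ball of $\mathcal P$, the polynomial $F+P$ is coercive and $E(F+P)>0$ outside $\Delta$.*

*Proof.* We first prescribe the jets along $C$. Put $p=d\,x^{d-1}$ and $T=x\,\Pi^2(1+x^2)^{N/2-d-m}$, and let
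$$F_0=\sum_{i=0}^3A_i(x)z^i,\qquad A_0'=(1+p^2)T,\quad A_0(0)=0,\quad A_1=pT .$$
On $C$ we have $\nabla F_0\cdot\nabla z=-pA_0'+(1+p^2)A_1=0$. Hence $F_0$ satisfies (i).

We require $A_2$ to vanish at $1,\dots,m$. Since $T$ has double zeros there, the expansion of $F_0-F_0(q_j)$ at $q_j$ starts with a cubic form. Its coefficient of $u^3$ is positive, and its coefficient of $u^2v$ vanishes by (i). To first order, $z$ is a positive multiple of $v$. So the coefficients of $uv^2$ and $v^3$ can be set freely through the values of $A_2'$ and $A_3$ at the site, and we set them as in (ii). We also take $A_2(0)$ so large that the origin is a nondegenerate minimum.

These conditions can be met with $\deg A_2\leqslant2m$ and $\deg A_3<m$. Then $F_0$ has weight at most $N$, and $A_0$ has degree $N$ and a positive leading coefficient. Define
$$F=\operatorname{rem}F_0+K\zeta^4,\qquad \zeta=z\,(1+y^{e-4})^{1/4},$$
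where $K>0$ will be large. This polynomial has the same 3-jets as $F_0$ along $C$. Note that
$$E(\zeta^4)\geqslant4d\,\zeta^4. \tag{1}$$

Next we prove (iii). The part of weight $N$ in $\operatorname{rem}F_0$ is a combination of the monomials $x^{di}y^{e-i}$ with $i\leqslant3$. It therefore equals $y^{e-4}\Lambda(y,z)$ for a quartic form $\Lambda$. Here $\Lambda(1,0)>0$ is the leading coefficient of $A_0$. Choose $K_0>0$ such that $\Lambda+K_0z^4$ is positive definite, and put
$$W=y^{e-4}(\Lambda+K_0z^4)+K_0z^4 .$$
Then $EW\geqslant4d\,W\geqslant0$. Since $x^d=y-z$, the monomials $1$, $x^{4d}$, $x^{4d}y^{e-4}$, $y^e$ are all $O(1+W)$. In particular, $W$ is coercive.

If $x^ay^b\in\mathcal P$, then $\kappa\cdot(a,b)$ lies in the convex hull of the exponents of these four monomials for some $\kappa>1$. Hence every element of $\mathcal P$ is $o(W)$ at infinity. For $P$ in the unit ball we have
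$$F+P=W+(K-K_0)\zeta^4+P_1,$$
with $P_1$ in a bounded subset of $\mathcal P$ that does not depend on $K$. Since $E\mathcal P\subset\mathcal P$, inequality (1) gives (iii) with one disc $\Delta$ for all $K\geqslant K_0$.

It remains to exclude further critical points in $\Delta$. The field $Y=\zeta_y\partial_x-\zeta_x\partial_y$ annihilates $\zeta$, so $YF$ does not depend on $K$. Along $C$ the field $Y$ is nonzero and tangent to $C$. Thus $YF\ne0$ on $C$, except at the origin and the sites. Near a site, $YF$ is a positive multiple of $3u^2+v^2$ up to $O(r^3)$, so its zero there is isolated. Near the origin, use $(x,\zeta)$ as coordinates. The derivative of $\operatorname{rem}F_0$ along $x\partial_x+\zeta\partial_\zeta$ is positive in a punctured neighbourhood, and that of $\zeta^4$ is nonnegative.

So there is a neighbourhood of $C\cap\Delta$, independent of $K$, without further critical points. On the rest of $\Delta$ the gradient of $\zeta^4$ is bounded away from zero, by (1). A large $K$ gives (ii). $\square$

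The origin is the only local extremum of $F$. Each component of a regular level set therefore surrounds the origin. Two components would bound an annulus containing another extremum, so each nonempty regular level set is one circle.

For $0\leqslant j\leqslant m$, let $\Sigma_j$ be the level circle through the point of $C$ with abscissa $\xi_j=m+\frac12-j$. We identify $\Sigma_j$ counterclockwise with $\mathbb R/\mathbb Z$, with this point as $0$. Near $0$ the coordinate has the sign of $z$. The site $q_j$ lies in the annulus between $\Sigma_{j-1}$ and $\Sigma_j$. Let $\Omega$ be the closed disc bounded by $\Sigma_0$.

## 3. On the unfolding of the chain

We first encode a plane graph by operations that a single site can perform.

A *plane graph with legs* is a connected graph inside a closed disc, together with half-edges, the *legs*, which run disjointly to the boundary. Legs are not counted as edges. We always assume that two legs, the *guards*, start at one node, the *root*, and cut off an empty sector of the disc. The cyclic orders at the nodes determine such a graph up to an orientation preserving homeomorphism.

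A *program* is a sequence $L_0,\dots,L_m$ of lists of half-edges, each beginning and ending with the guards. The list $L_0$ consists of the legs in counterclockwise order. Step $j$ has a sign $\sigma_j$ and acts between the guards in one of two ways.

- *Capture* ($\sigma_j=1$). A block of consecutive entries, possibly empty, is replaced by one half of a new edge. A new node is created. Its half-edges, in counterclockwise order, are the block followed by the other half of the new edge.
- *Insertion* ($\sigma_j=-1$). The two halves of a new edge are inserted next to each other.

At the end, the entries of $L_m$ are attached to the root in counterclockwise order.

LEMMA 3.1. *Every plane graph with legs that has $m$ edges is generated by a program with $m$ steps.*

*Proof.* We use induction on $m$, the case $m=0$ being clear. List the half-edges at the root from guard to guard. If an edge joins the root to another node, contract it. In the list, its half is replaced by the remaining half-edges of that node, so a capture undoes the contraction.

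Otherwise the root is the only node. No loop encloses a leg, so the halves of an innermost loop are adjacent in the list. Delete this loop. An insertion restores it. $\square$

Fix a program with $m$ steps. A pair $(g,\mathcal R)$ of a smooth function and a smooth metric on $\Omega$ is *admissible* if, for each $j$, the 2-jet of $g-g(q_j)$ at $q_j$ is
$$c_j\,(2\sigma_j\tau_jv^2-3\tau_j^2u)\qquad\text{with some }\tau_j\geqslant0. \tag{2}$$
We measure $g$ in $C^3(\Omega)$ and $\mathcal R$ in $C^1(\Omega)$. The pair $(F,I)$ is admissible, with all $\tau_j=0$.

LEMMA 3.2. *For admissible pairs sufficiently close to $(F,I)$, the flow crosses all $\Sigma_j$ inwards, and the only critical point inside $\Sigma_m$ is a nondegenerate minimum. For $1\leqslant j\leqslant m$ there are numbers $\alpha_j\leqslant\beta_j$ and $\alpha_j'\leqslant\beta_j'$ such that the flow gives an orientation preserving homeomorphism*
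$$\Sigma_{j-1}\setminus[\alpha_j,\beta_j]\longrightarrow\Sigma_j\setminus[\alpha_j',\beta_j'] . \tag{3}$$
*These numbers depend continuously on the pair and vanish for $(F,I)$. The annulus between the two circles is described as follows.*

(a) *If $\tau_j=0$, then $\alpha_j=\beta_j$ and $\alpha_j'=\beta_j'$. The only critical point is $q_j$. Exactly one trajectory ends there, and exactly one emanates from it.*

(b) *If $\tau_j>0$ and $\sigma_j=1$, then $\alpha_j<\beta_j$ and $\alpha_j'=\beta_j'$. The critical points are a saddle and a nondegenerate minimum. The arc $(\alpha_j,\beta_j)$ and one separatrix flow to the minimum. The other separatrix passes through $\alpha_j'$.*

(c) *If $\tau_j>0$ and $\sigma_j=-1$, then $\alpha_j=\beta_j$ and $\alpha_j'<\beta_j'$. The critical points are a saddle and a nondegenerate maximum. The separatrices pass through $\alpha_j'$ and $\beta_j'$.*

*Proof.* The first assertion holds for $(F,I)$ and is stable. We now drop the index $j$ from $\tau,\sigma,c$ and put
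$$\varphi_\tau=u^3+uv^2+2\sigma\tau v^2-3\tau^2u .$$
Given $\epsilon>0$, choose a small disc around $q_j$ and then a small neighbourhood of $(F,I)$. We may assume that the annulus has no critical point outside the disc, and that the third derivatives of $g_0=g-g(q_j)-c\varphi_\tau$ are at most $\epsilon$ on it. The 2-jet of $g_0$ vanishes, so $\nabla g_0=O(\epsilon r^2)$ and $D^2g_0=O(\epsilon r)$. For $r\geqslant10\tau$ we have $\partial_u\varphi_\tau\geqslant r^2/2$. Hence there is no critical point with $r>10\tau$.

Suppose $\tau>0$. After rescaling by $\tau$ and normalizing, $g$ is $C^2$-close to $\varphi_1$ on the disc of radius 10. The critical points of $\varphi_1$ are $(\pm1,0)$, with Hessian $\operatorname{diag}(6u,\,2u+4\sigma)$. This gives the critical points in (b) and (c).

Let $\sigma=1$. Followed backwards, every trajectory in the annulus other than a separatrix reaches $\Sigma_{j-1}$. The two trajectories that end at the saddle thus divide $\Sigma_{j-1}$ into two open arcs. A point of these arcs flows either to the minimum or to $\Sigma_j$. Both conditions are open and both occur, so there is one arc of each kind. The image of the second arc is an open arc of $\Sigma_j$. Its complement lies on separatrices, so it is a single point. The other separatrix must end at the minimum. This proves (b), and reversal of time proves (c).

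Suppose $\tau=0$. In the punctured disc $u$ decreases along trajectories, and they solve an equation $dv/du=\Psi(u,v)$. For $\varphi_0$ and the metric $I$ the right side is $\psi(v/u)$, where $\psi(t)=2t/(3+t^2)$. We have $|\psi|\leqslant1/\sqrt3$, and $|\psi'|\leqslant2/3$ on $[-1,1]$. For small $\epsilon$ and $\mathcal R$ close to $I$ it follows that
$$|\Psi|<1,\qquad\text{and}\qquad|\partial_v\Psi|\leqslant\frac{3}{4|u|}\quad\text{for }|v|\leqslant|u| .$$
A trajectory that ends at $q_j$ therefore satisfies $|v|\leqslant u$ near $q_j$. For two different such trajectories, Gronwall's inequality gives $|v_1-v_2|\geqslant\mathrm{const}\cdot u^{3/4}$ as $u\downarrow0$. This contradicts $|v_1-v_2|\leqslant2u$.

At least one such trajectory exists. Otherwise the trajectories from $\Sigma_{j-1}$ to $\Sigma_j$ would fill an open and closed subset of the annulus that misses $q_j$. Reversal of time completes (a).

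Finally we check continuity. Compact subarcs of either side of (3) continue to cross the annulus under small changes of the pair. At a pair with $\tau=0$, both excluded arcs are points, so this forces their endpoints to be continuous. At a pair with $\tau>0$, the endpoints lie on the invariant curves of a hyperbolic saddle, which vary continuously. For $(F,I)$ they are $0$, by Lemma 2.2(i). $\square$

The map (3) lifts to increasing homeomorphisms
$$H_j^-:(\beta_j-1,\alpha_j)\to(\beta_j'-1,\alpha_j'),\qquad H_j^+:(\beta_j,\alpha_j+1)\to(\beta_j',\alpha_j'+1).$$
Extend them by constants to continuous nondecreasing functions on $\mathbb R$. They are jointly continuous in the pair and the argument. Indeed, along a convergent sequence of pairs they converge pointwise away from the two endpoints, and monotonicity makes the convergence uniform.

We now introduce $2m$ parameters $\theta=(b,\tau)$, where $b(x)$ is a polynomial of degree less than $m$ and $\tau\in\mathbb R^m$. Let $P_\tau\in\mathcal P$ be given by Lemma 2.1 for the jets (2), with $\max(\tau_j,0)$ in place of $\tau_j$. Put
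$$f_\theta=F+\operatorname{rem}(z\,\Pi^2b)+P_\tau .$$
The polynomial $z\Pi^2b$ has weight less than $N$, and its 2-jets at the sites vanish. Hence $f_\theta-F\in\mathcal P$ and $(f_\theta,I)$ is admissible. Also, $f_\theta$ is continuous in $\theta$ and $f_0=F$. We put $\alpha_0'=0$.

LEMMA 3.3. *Let $\tau=0$ and let $b\ne0$ be sufficiently small. Then, for the pair $(f_\theta,I)$, there is a $j$ with*
$$(\alpha_j-\alpha_{j-1}')\;b(\xi_{j-1})>0 .$$

*Proof.* Since $\deg b<m$, one of the $m$ intervals $|x-\xi_{j-1}|<\frac12$ contains no zero of $b$. Suppose $b>0$ there; the other case is symmetric. On the corresponding arc of $C$ the flow satisfies
$$\dot z=-|\nabla z|^2\,\Pi^2b<0 .$$
So it crosses this arc only from $z>0$ to $z<0$.

In a thin tube around the arc, the arc length parameter of the nearest point of $C$ decreases strictly along trajectories. Near the sites this follows from $|\Psi|<1$. For small $b$, the trajectory $\gamma$ from $\alpha_j$ to $q_j$ stays in the tube, by continuous dependence away from $q_j$ and by $|v|\leqslant u$ near $q_j$.

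If $\alpha_j\leqslant0$, then $\gamma$ lies in $z<0$ after leaving $\Sigma_{j-1}$. Trajectories that start between $\gamma$ and $C$ can cross neither curve, so they too end at $q_j$. This contradicts Lemma 3.2(a). Hence $\alpha_j>0$. For $j\geqslant2$, the same argument in reversed time at $q_{j-1}$ gives $\alpha_{j-1}'<0$. $\square$

Let $G$ be the graph generated by the program, and let $\nu$ be its number of legs. We say that a pair *realizes $G$ with inputs* $t_1<\dots<t_\nu<t_1+1$ if the following hold:

- All critical points in $\Omega$ are nondegenerate, and all separatrices end at minima.
- The resulting graph, with the trajectories from the points $t_i\in\Sigma_0$ as legs, is $G$.
- The whole arc $[t_\nu,t_1+1]$ flows to the root.

The next lemma is the main step. The additional parameter $\omega$ and the perturbations are needed only for Theorem C.

LEMMA 3.4. *For every sufficiently small closed ball $\Theta$ around $0\in\mathbb R^{2m}$ there is an $\varepsilon>0$ with the following property. Let $g$, $\mathcal R$, $t_1,\dots,t_\nu$ and a real number $s$ depend continuously on $(\theta,\omega)\in\Theta\times[\omega_0,\omega_1]$. Assume that:*

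(i) *$g$ has the same 2-jets as $f_\theta$ at the sites, and $(g,\mathcal R)$ is $\varepsilon$-close to $(f_\theta,I)$;*

(ii) *$-\varepsilon<t_1<\dots<t_\nu<\varepsilon$;*

(iii) *$s$ is positive on one of the faces $\omega=\omega_0$, $\omega=\omega_1$, and negative on the other.*

*Then there is a parameter at which $s=0$ and $(g,\mathcal R)$ realizes $G$ with inputs $t_1,\dots,t_\nu$.*

*Proof.* We assign a real *position* to each entry of each list. The positions in $L_0$ are $t_1,\dots,t_\nu$. Step $j$ splits $L_{j-1}$ into a left part, a block and a right part, the block being empty for an insertion. The outer parts are nonempty because they contain the guards. Apply $H_j^-$ to the left part and $H_j^+$ to the right part. Give the new entry the position $\alpha_j'$, or the two new entries the positions $\alpha_j',\beta_j'$.

In $L_{j-1}$, let $a$ be the position of the last entry of the left part, and $a_+$ that of its successor. Let $a'$ be the position of the first entry of the right part, and $a'_-$ that of its predecessor. Define the targets
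$$\ell_j=\tfrac13(2a+a_+),\qquad \ell_j'=\tfrac13(2a'+a'_-).$$
Put $w_j=\beta_j-\alpha_j$ if $\sigma_j=1$ and $\tau_j\geqslant0$, and $w_j=\tau_j$ otherwise. By Lemma 3.2, $w_j$ is continuous and has the sign of $\tau_j$. Consider
$$\Phi=\big(\alpha_j-\ell_j,\ \ w_j-(\ell_j'-\ell_j)\big)_{j=1}^m\in\mathbb R^{2m}.$$
This is a continuous function of $\theta$, the pair and the inputs.

*A zero of $\Phi$ realizes $G$.* Take $\varepsilon<\frac12$. Suppose inductively that the positions in $L_{j-1}$ increase strictly, span less than 1, and are the actual crossing points of the corresponding trajectories. Then $\ell_j<\ell_j'$, and hence $\tau_j>0$.

For a capture, $(\alpha_j,\beta_j)=(\ell_j,\ell_j')$ contains exactly the block. The flow maps this arc, preserving orientation, into a small level circle around the new minimum. The image misses the separatrix of the new saddle. So the cyclic order at this minimum is the prescribed one. For an insertion, $\alpha_j=\beta_j$ lies strictly between the left and the right part.

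In both cases the outer parts, and the arc outside the guards, lie in the domain of (3). Lemma 3.2 now gives the induction hypothesis for $L_j$. Finally, all of $\Sigma_m$ flows to the minimum inside it, which is the root.

*The model map has nonzero degree.* Let $\Phi^1(\theta)$ be the value of $\Phi$ for the pair $(f_\theta,I)$ with all inputs equal to $0$. With the same data and $0\leqslant\lambda\leqslant1$, put
$$\Phi^\lambda=\big(\alpha_j-\lambda\ell_j-(1-\lambda)\alpha_{j-1}',\ \ w_j-\lambda(\ell_j'-\ell_j)\big)_{j=1}^m .$$
Let $\Phi^\lambda(\theta)=0$. Suppose that all positions in $L_{j-1}$ equal $\alpha_{j-1}'$, as they do for $j=1$. Then $w_j=0$, so $\tau_j=0$ and $\alpha_j=\beta_j=\alpha_{j-1}'$. Consequently all positions in $L_j$ equal $\alpha_j'$. By induction, $\tau=0$ and $\alpha_j=\alpha_{j-1}'$ for every $j$. Lemma 3.3 gives $b=0$.

Next, join $\Phi^0$ by the straight homotopy to the linear isomorphism
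$$(b,\tau)\longmapsto\big(b(\xi_{j-1}),\ \tau_j\big)_{j=1}^m .$$
A zero of this homotopy has $\tau=0$, because $w_j$ has the sign of $\tau_j$. Lemma 3.3 again gives $b=0$. Neither homotopy vanishes on $\partial\Theta$, so $\Phi^1$ has Brouwer degree $\pm1$ on $\Theta$.

*Perturbation.* By continuity and the compactness of $\Theta$, a sufficiently small $\varepsilon$ ensures $|\Phi-\Phi^1|<\min_{\partial\Theta}|\Phi^1|$. With the sign dictated by (iii), the straight homotopy from $(\Phi,s)$ to
$$\big(\Phi^1(\theta),\ \pm(2\omega-\omega_0-\omega_1)\big)$$
has no zero on the boundary of $\Theta\times[\omega_0,\omega_1]$. Hence $(\Phi,s)$ has a zero. $\square$

## 4. Proofs of Theorems A and B

*Proof of Theorem A.* We begin with (ii). Place $\Gamma$ in a disc, draw two guards from a corner of its outer face, and take a program from Lemma 3.1. Apply Lemma 3.4 with $g=f_\theta$, $\mathcal R=I$, inputs $\pm\varepsilon/2$, and $s=\omega\in[-1,1]$. We obtain an arbitrarily small $\theta$ for which $f_\theta$ realizes this graph with legs in $\Omega$.

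By Lemma 2.2(iii), $f_\theta$ is coercive and has no critical point outside $\Delta$. For small $\theta$ it has none in $\Delta\setminus\Omega$ either. The guards mark the correct outer face, so $f_\theta$ realizes $\Gamma$. Its monomials $x^ay^b$ satisfy $a\leqslant4d$ and $a+db\leqslant de$. These inequalities give $b\leqslant e$ and $a+b\leqslant4d+e-4$.

For (i), put $d_0=\sqrt{3m}/2$ and $d=\lceil d_0\rceil$. Let $e$ be the least even integer with $e\geqslant3m/d+3$. Then
$$4d+e-4<4d+\frac{4d_0^2}{d}+1=8d_0+\frac{4(d-d_0)^2}{d}+1<4\sqrt{3m}+3 .$$
This settles the case $\mathcal R=I$.

For a general metric, choose a matrix $L$ with $\det L>0$ and $L^T\mathcal R(0)L=I$. Regard the polynomial just constructed as a function of new coordinates $X$, where $(x,y)^T=\lambda LX$. Up to a constant factor the metric becomes $L^T\mathcal R(\lambda LX)L$. As $\lambda\downarrow0$, this tends to $I$ in $C^1$ on compact sets. The separatrices and guards vary continuously, and they cross small level circles around the minima at distinct points. Thus the plane graph is unchanged for small $\lambda$. $\square$

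*Proof of Theorem B.* By the Morse relation on $\mathbb R^2$, the number of local extrema is $m+1$. So there are $2m+1$ critical points. Being nondegenerate, they are isolated complex solutions of $f_x=f_y=0$. Bézout's theorem gives $2m+1\leqslant(\deg f-1)^2$. With $a=\deg_xf$ and $b=\deg_yf$, its bihomogeneous form gives $2m+1\leqslant ab+(a-1)(b-1)<2ab$.

If $\deg_xf\leqslant3$, then A1 forces $f(\cdot,y)$ to be a strictly convex quadratic for every $y$. There is then no local maximum. The graph is connected and has $m+1$ nodes, so it is a tree. $\square$

## 5. Proof of Theorem C

We start from a function with one minimum and one maximum and replace each of them by a tree. To apply Lemma 3.4, we need the incoming separatrices to arrive in a narrow bundle.

Let $g$ be smooth on $M$. We call $p\in M$ a *funnel of order $k$ with gap $U$* if the following conditions hold.

(F1) There are affine functions $x,y$ on $\mathbb R^n$ that vanish at $p$ and have orthonormal differentials on $T_pM$, such that in the chart $(x,y)$
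$$g=g(p)+Q^k+O(r^{2k+1}),\qquad Q=a_1x^2+a_2y^2,\quad0<a_1<a_2 .$$
Here $(r,\vartheta)$ are polar coordinates.

(F2) The compact arc $U$ is transversal to the flow and meets no separatrix. The flow maps it homeomorphically onto an arc of each small circle $r=\delta$.

(F3) On the closure $J_\delta$ of the complementary arc, $\max|\vartheta|\to0$ as $\delta\to0$.

Under (F1), $r$ decreases along trajectories near $p$, and
$$-r\frac{d\vartheta}{dr}=V(\vartheta)+\rho(r,\vartheta),\qquad V=-\frac{(a_2-a_1)\sin\vartheta\cos\vartheta}{a_1\cos^2\vartheta+a_2\sin^2\vartheta}, \tag{4}$$
where $\rho$ and $\partial_\vartheta\rho$ are $O(r)$. Fix $\kappa,\vartheta_0>0$ with $V'\leqslant-2\kappa$ on $[-\vartheta_0,\vartheta_0]$. As long as
$$|\rho|\leqslant\kappa\vartheta_0,\qquad|\partial_\vartheta\rho|\leqslant\kappa, \tag{5}$$
trajectories cannot leave the sector $|\vartheta|<\vartheta_0$, and the angle between two of them decreases at least like $r^\kappa$. Since $\rho=O(r)$, they also satisfy $\vartheta\to0$.

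Thus (F3) holds as soon as $J_\delta$ lies in this sector for one sufficiently small $\delta$. Consequently a funnel survives $C^{2k+1}$-small perturbations with vanishing $2k$-jet at $p$, provided that $U$ still meets no separatrix.

LEMMA 5.1. *Let $\Gamma_0\subset M$ be cellular with one node and one face. There is a polynomial $h$ such that $h|_M$ satisfies A2–A4 and has graph $\Gamma_0$ up to a homeomorphism of $M$. It has one minimum $p$ and one maximum $p'$, with $h(p)=0$ and $h(p')=1$. These points are funnels of order 1 of $h$ and $-h$, respectively, with a common gap.*

*Proof.* The graph decomposes $M$ into a disc, one band per edge, and a second disc. Take a corresponding smooth Morse function $h:M\to[0,1]$ whose Hessians at $p$ and $p'$ each have two distinct eigenvalues.

Draw disjoint curves transversal to the level curves. From each saddle, two curves start as its separatrices and descend along the band to $p$. Two further curves $\gamma_1,\gamma_2$ descend from $p'$ to $p$ and bound an empty strip without critical points.

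Near $p$ we may slide all these curves along the level circles, keeping their cyclic order. We arrange that they end as trajectories tangent to the positive $x$-axis, and that the strip contains the negative $x$-axis near $p$. We do the same with $\gamma_1,\gamma_2$ at $p'$.

Along each curve, take coordinates $(t,v)$ given by arc length and normal distance. Put $a(t)=-h_v(t,0)/h_t(t,0)$, which vanishes near both ends. Compose $h$ with the time-one map of the field $a(t)v\,\partial_t$, cut off outside a thin neighbourhood of the curve. This map fixes the curve pointwise, and the new normal derivative is $ah_t+h_v=0$. All our curves are now trajectories. A level arc across the strip is a common gap.

Finally, approximate $h$ in $C^3$ by a polynomial, and restore its 2-jets at $p$ and $p'$ by interpolation. All stated properties persist. $\square$

LEMMA 5.2. *Let $2k-2\geqslant4\sqrt{3m}+3$. Let $g$ have a funnel $p$ of order $k$ with gap $U$, and let all separatrices end at $p$. Let $\chi$ be smooth with $\chi(p)=1$. Assume that each other critical point is either nondegenerate, or a funnel of $-g$ of order $k$ at which the $2k$-jet of $\chi$ vanishes.*

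*Let $G$ be a plane graph with at most $m$ edges whose legs correspond, in order, to the ends of $J_\delta$ and the separatrices crossing it. Then there are polynomials $P(x,y)$ of degree at most $2k-2$, with arbitrarily small coefficients, such that $g+\chi P$ has these properties:*

- *It satisfies A4, and its only degenerate critical points are the funnels of $-g$ just mentioned.*
- *Its graph arises from that of $g$ by replacing a disc around $p$ with $G$ and erasing the guards.*
- *The arc $U$ flows to the root of $G$.*

*Proof.* Take $f_\theta$, $\Theta$ and $\varepsilon$ for $G$, with $d,e$ chosen as in the proof of Theorem A(i). Then $f_\theta$ and the elements of $\mathcal P$ have degree less than $2k-2$. Choose $\Theta$ so small that $\|f_\theta-F\|\leqslant\frac12$ and $f_\theta$ has no critical point outside $\Omega$. If $G$ has no edge, use $f_\theta=x^2+y^2$, $d=1$ and $\mathcal P=0$; Lemma 3.4 is then trivial.

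Let $X$ be the vector $(x,y)/\lambda$ rotated by the angle $\omega$. For small $\eta,\mu,\lambda>0$, put
$$P=\mu^{-1}\lambda^{2k}\big(f_\theta(X)+\eta|X|^{2k-2}+S(X)\big),\qquad \hat g=\mu\lambda^{-2k}\big(g+\chi P-g(p)\big).$$
We choose $S\in\mathcal P$ by Lemma 2.1 so that $\hat g$, as a function of $X$, has the same 2-jets as $f_\theta$ at the sites. This is possible because $\chi\ne0$ near $p$. Everything is continuous in $(\theta,\omega)$ and $2\pi$-periodic in $\omega$, and all estimates below are uniform in these parameters.

*The inner region.* As $\lambda\to0$, the rescaled metric tends to $I$, and $\hat g$ tends to
$$\hat g_0=f_\theta+S_0+\eta|X|^{2k-2}+\mu Q_\omega^k ,$$
with all derivatives on compact sets. Here $Q_\omega$ is the rotated form $Q$, and $S_0\in\mathcal P$ is $O(\eta+\mu)$.

Choose $\eta$ small. For $\mu=0$, Lemma 2.2(iii) and $E|X|^{2k-2}\geqslant0$ exclude critical points of $\hat g_0$ outside $\Delta$. By compactness there are none in $\Delta\setminus\Omega$. Outside some large disc, the radial derivative of $\hat g_0$ is positive for all $0\leqslant\mu\leqslant1$. Hence we can fix $\mu>0$ so small that $\hat g_0$ still has no critical point outside $\Omega$. We choose $\eta,\mu$ so that, in addition, $\hat g_0$ is $\varepsilon/2$-close to $f_\theta$ on $\Omega$. Condition (i) of Lemma 3.4 then holds for small $\lambda$.

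*The intermediate region.* For $\lambda\leqslant r\leqslant\delta$, the derivatives of $\chi P$ of order $i\leqslant2$ are $O(\lambda^2r^{2k-2-i})$. Fix $\delta$ small and $R$ large. On $R\lambda\leqslant r\leqslant\delta$ there is then no critical point, and $r$ decreases along trajectories. Equation (4) holds there with errors $O(r+\lambda^2/r^2)$, which satisfy (5). We may also assume that $J_\delta$ lies in the sector $|\vartheta|<\vartheta_0$ and that $\Omega\subset\{|X|<R\}$.

*The outer region.* The coefficients of $P$ are $O(\lambda^2)$. Outside the disc $r<\delta$, the nondegenerate critical points therefore persist for small $\lambda$, and no new critical points arise. Near a degenerate funnel of $-g$ this holds because $|\nabla g|$ has the exact order $\mathrm{dist}^{2k-1}$, whereas $\nabla(\chi P)=O(\lambda^2\,\mathrm{dist}^{2k})$. The separatrices, and the trajectories through the ends of $U$, reach $r=\delta$ inside the sector and in their original order.

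*Aiming the bundle.* At $r=R\lambda$, the angular width of this bundle is $O(\lambda^\kappa)$. From there it reaches $\Sigma_0$ through a fixed compact region of the $X$-plane, where the fields are bounded in $C^1$ and bounded away from zero. Its crossing points thus have continuous lifts $s_1<\dots<s_\nu$, defined on $\Theta\times\mathbb R$, with $s_\nu-s_1\to0$ as $\lambda\to0$.

Let $\omega$ increase by $2\pi$. In the $(x,y)$-plane, the first crossing point traces a loop. Pushing this loop back along the trajectories to $r=\delta$ moves it into the sector without meeting $p$. So it has winding number $0$ about $p$. In the rotating coordinates $X$ it has winding number $\pm1$, that is,
$$s_1(\theta,\omega+2\pi)=s_1(\theta,\omega)\pm1 .$$
Hence Lemma 3.4 applies on a long interval of angles, with $s=s_1$ and $t_i=s_i-s_1$. At the parameter it provides, $s_1=0$, so the $t_i$ are the actual crossing points. This proves the lemma. $\square$

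*Proof of Theorem C.* Contract a spanning tree $T$ of $\Gamma$ to obtain a graph $\Gamma_1$ with one node. Contract a spanning tree $T^*$ of the dual graph $\Gamma_1^*$, and let $\Gamma_0$ be the dual of the result. Then $\Gamma_0$ has one node and one face. Its number of edges is fixed by the Euler characteristic of $M$. Up to homeomorphism there are finitely many such graphs. So the polynomial $h$ of Lemma 5.1 can be chosen with degree bounded in terms of $(M,\mathcal R)$.

Let $k$ be minimal with $2k-2\geqslant4\sqrt{3m}+3$, and put
$$g=\int_0^{h}t^{k-1}(1-t)^{k-1}\,dt .$$
This polynomial has the same trajectories on $M$ as $h$, and both funnels now have order $k$.

Recall that, in the absence of trajectories between saddles, the graphs of a function and of its negative are dual to each other. A disc neighbourhood of $T^*$ gives a plane tree with legs, to which we add guards in the sector corresponding to $U$. Apply Lemma 5.2 to $-g$ at $p'$, with this tree and $\chi=h^{k+1}$. Call the result $-g_1$. The graph of $-g_1$ is $\Gamma_1^*$, so the graph of $g_1$ is $\Gamma_1$, both up to homeomorphism.

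The trajectories of $g_1$ through $U$ emanate from a maximum, so they are not separatrices. The perturbation is small and has vanishing $2k$-jet at $p$. Hence $p$ is still a funnel of $g_1$. A second application of Lemma 5.2, now at $p$ with the tree $T$ and $\chi=1$, gives the required polynomial $f$. Its degree is $O(k\deg h)=O(\sqrt m)$.

For the lower bound, fix finitely many polynomial vector fields that are tangent to $M$ and span its tangent planes. Two generic linear combinations $Y_1,Y_2$ are independent at all $m$ saddles of $f|_M$. These saddles are then isolated solutions of $Y_1f=Y_2f=0$ on the complexification of $M$. Bézout's inequality gives $m=O((\deg f)^2)$, with a constant that depends only on $M$. $\square$
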